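\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\LTL}{\textsc{ltl}\xspace}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\lnext}{{\bigcirc}}
\newcommand{\luntil}{\mathbin{\mathsf{U}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\prp}[1]{\mathbf{#1}}
\newcommand{\beep}{\mathrm{beep}}
\newcommand{\quiet}{\mathrm{quiet}}

\title{Limits of specifiability revisited: one four-state robot realizes every combination of three LTL groundings}
\author{Claude}
\date{Autonomous unpublished manuscript}

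\begin{document}
\maketitle

\begin{abstract}
A temporal logic specification for a robot may refer to its states, to its actions and observations, or to its information states. Sak\c{c}ak, Shell, and O'Kane asked, for finite robot transition systems, which of the seven nonempty subsets of these groundings can be exactly the ones in which some task is expressible. They reported that four subsets occur and three do not. This paper shows that the three impossibility statements are false, and settles the question in its original generality by a short elementary argument: all seven subsets occur, on a single robot with four states. The proof takes symmetric differences of three tasks and uses no automata theory. We also prove that the reported classification is correct for finite systems satisfying two further hypotheses, counter-freeness and spliceability, neither of which can be dropped.
\end{abstract}

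\section{Introduction}

Before a robot can be asked to do something, the request has to be written down. Linear temporal logic (\LTL) supplies a grammar for this, but leaves the vocabulary open. The propositions might describe where the robot is, what it does and senses, or what it knows. This choice, called the \emph{grounding}, affects which tasks have a formula at all.

Picture a robot stepping around a ring of four cells, starting from an even-numbered one. Suppose it should eventually keep to the even cells. That is easy to say in terms of its position, and just as easy in terms of its knowledge. Its actions also determine whether it has succeeded, yet no \LTL formula over actions expresses the task, for such a formula would have to count moves modulo two.

Sak\c{c}ak, Shell, and O'Kane~\cite{SSO} built a framework for comparing these three groundings. Their main result is a table deciding seven claims, each asserting that some task on some finite system is expressible in exactly a prescribed nonempty set of groundings. Three claims are marked false there, and the task just described is a witness for one of the three. So the table cannot be proved as stated.

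The contribution of this paper is a short proof of the correct table, under the same definitions and with no added hypotheses: \emph{all seven claims are true} (Theorem~\ref{thm:main}). For each grounding we give one task on the ring that only this grounding fails to express. Symmetric differences of these three tasks then settle all the claims at once. The entire proof consists of Examples~\ref{eg:ring}--\ref{eg:tasks}, Lemmata~\ref{lem:count} and~\ref{lem:three}, and one paragraph in \S\ref{sec:table}. Separately, we recover the table of~\cite{SSO} for finite systems that are counter-free and spliceable (Theorem~\ref{thm:repair}). Only that second result needs \S\ref{sec:relations}.

After discussing related work (\S\ref{sec:related}), we recall the model (\S\ref{sec:prelim}), introduce the three tasks (\S\ref{sec:task}), and examine their specifications (\S\ref{sec:spec}). The claims are decided in \S\ref{sec:table}, and \S\ref{sec:conc} concludes.

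\section{Related work}\label{sec:related}

The model, the notions of posability and expressibility, and the seven claims all come from~\cite{SSO}, which builds on LaValle's information spaces~\cite{LaValle}. Posability has since been applied to scene graphs~\cite{SV}. The argument in~\cite{SSO} uses a separate example for each positive claim. For the negative claims it sketches a product of B\"uchi automata, combined with a characterization of \LTL by counter-free automata~\cite{DG}, and a splicing of traces. Remark~\ref{rem:errors} locates the two steps that fail. We know of no earlier correction. Our robot borrows two devices from Examples~6, 7, and~11 of~\cite{SSO}: a symmetric pair of initial states, and a sensor that may say nothing.

That \LTL cannot count modulo two is classical. Lemma~\ref{lem:count} is a version of Wolper's argument~\cite{Wolper}.

In the other direction, counter-free automata can be translated into \LTL, by work of Sch\"utzenberger, McNaughton and Papert, and Kamp, surveyed in~\cite{DG}. Lemma~\ref{lem:tame}, used only for our conditional result, is a form of this fact and is not new. The proof we include follows known ideas. It decomposes the automaton into reset automata, after Krohn and Rhodes~\cite{KR}, a route to \LTL taken in~\cite{CPP,BLS}. Its induction is in the manner of Wilke~\cite{Wilke} and of Diekert, Kufleitner, and Steinberg~\cite{DKS}.

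\section{Preliminaries}\label{sec:prelim}

We recall the setting of~\cite{SSO}, with the ring as a running example. We write $\wp(A)$ for the powerset of $A$, $A^\Nat$ for the infinite words over $A$, and $\sd$ for symmetric difference.

\subsection{Robot transition systems and complete traces}

\begin{definition}[Robot transition system]
A system $R=(X,U,f,h,Y,X_0)$ has finite sets $X$, $U$, $Y$ of states, actions, and observations, and initial states $X_0\subseteq X$. For $x,x'\in X$ and $u\in U$, it has a nonempty set of successors $f(x,u)\subseteq X$ and a nonempty set of possible observations $h(x,u,x')\subseteq Y$.
\end{definition}

For a pair $a=(u,y)\in U\times Y$, put
\[
F(x,a)=\{x'\in f(x,u)\mid y\in h(x,u,x')\}.
\]

\begin{definition}[Complete trace]
A \emph{trace} of $R$ is an infinite sequence $\omega=(x_1,u_1,y_1,x_2,\dots)$ with $x_1\in X_0$ and $x_{k+1}\in F(x_k,a_k)$ for all $k\ge1$, where $a_k=(u_k,y_k)$. The traces form the set $\Omega_R$.
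\end{definition}

\begin{example}[The ring robot]\label{eg:ring}
The robot lives on four cells, starts in an even one, and moves without error:
\begin{gather*}
X=\mathbb{Z}/4\mathbb{Z},\qquad X_0=\{0,2\},\\
U=\{-1,0,+1\},\qquad f(x,u)=\{x+u\}.
\end{gather*}
It has an unreliable detector for a landmark in cell $0$. Thus $Y=\{\quiet,\beep\}$, with $h(x,u,x')=Y$ if $x'=0$, and $h(x,u,x')=\{\quiet\}$ otherwise.
\end{example}

\subsection{Condensers and information spaces}

For $\iota\subseteq X$ and $a\in U\times Y$, let $\iota\cdot a=\bigcup_{x\in\iota}F(x,a)$. The \emph{information states} (I-states) of a trace are $\iota_0=X_0$ and $\iota_k=\iota_{k-1}\cdot a_k$. By induction, $x_{k+1}\in\iota_k$ for every $k\ge0$.

\begin{definition}[Groundings and condensers]
The state grounding $\gX$, action/observation grounding $\gH$, and I-state grounding $\gI$ view a trace through the respective \emph{condensers}
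\begin{align*}
c_\gX(\omega)&=(x_1,x_2,\dots),\\
c_\gH(\omega)&=(a_1,a_2,\dots),\\
c_\gI(\omega)&=(\iota_1,\iota_2,\dots).
\end{align*}
\end{definition}

The last of these is called $c_{\rm ndet}$ in~\cite{SSO}.

\begin{example}[I-states on the ring]\label{eg:istates}
Along a trace of the ring robot, a quiet step shifts the I-state by the action taken, and a beep makes it $\{0\}$. Hence the members of $\iota_k$ all have the same parity, which is that of $x_{k+1}$.
\end{example}

\section{Tasks}\label{sec:task}

\begin{definition}[Task, posability]
A \emph{task} is a set $T\subseteq\Omega_R$. It is \emph{$g$-posable}, for a grounding $g$, if $c_g^{-1}(c_g(T))=T$; that is, if no trace in $T$ has the same image under $c_g$ as a trace outside $T$.
\end{definition}

Each of the next three tasks is named for the grounding that will be unable to express it.

\begin{example}[Three tasks on the ring]\label{eg:tasks}
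Let
\begin{align*}
T_\gX&=\{\omega\in\Omega_R\mid y_1=\beep\},\\
T_\gH&=\{\omega\in\Omega_R\mid x_k\text{ is even for all large }k\},\\
T_\gI&=\{\omega\in\Omega_R\mid u_1=+1\}.
\end{align*}
A robot resting in cell $0$ forever may receive either observation first, so $T_\gX$ is not $\gX$-posable. Now let the robot start in cell $0$, move once, and then rest, with the sensor always quiet. Whether the move is $+1$ or $-1$, we have $\iota_k=\{1,3\}$ for all $k\ge1$. So $T_\gI$ is not $\gI$-posable.
\end{example}

\section{Specifications}\label{sec:spec}

\subsection{Specifications in temporal logic}

Formulae of \LTL are built from $\top$ and atomic propositions using $\lnot$, $\lor$, $\lnext$, and $\luntil$. They are evaluated on infinite words whose letters determine which propositions hold. The formula $\lnext\phi$ holds at position $k$ if $\phi$ holds at $k+1$. The formula $\phi\luntil\psi$ holds at $k$ if $\psi$ holds at some $j\ge k$ and $\phi$ holds at $k,\dots,j-1$. A word satisfies a formula if the formula holds at its first position. As usual, $\Diamond\phi=\top\luntil\phi$ and $\Box\phi=\lnot\Diamond\lnot\phi$.

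The identity
\begin{equation}\label{eq:unroll}
\phi\luntil\psi\;\equiv\;\psi\lor\bigl(\phi\land\lnext(\phi\luntil\psi)\bigr)
\end{equation}
lets us \emph{unroll} any formula into a Boolean combination of atoms and formulae beginning with $\lnext$. The syntax in~\cite{SSO} also has an atom $\prp{start}$, true only at the first position. We omit it without loss: after unrolling, it may be replaced by $\bot$ under a $\lnext$ and by $\top$ elsewhere.

\begin{definition}[Expressibility, profile]
At position $k$ of a trace, the true propositions are
\begin{itemize}
\item in grounding $\gX$, the one naming $x_k$;
\item in grounding $\gH$, the two naming $u_k$ and $y_k$;
\item in grounding $\gI$, those naming the members of $\iota_k$.
\end{itemize}
A task is \emph{$g$-expressible} if it is the set of traces in $\Omega_R$ satisfying some formula in grounding $g$. Its \emph{profile} is the string of three bits recording whether it is $\gX$-, $\gH$-, and $\gI$-expressible, in that order.
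\end{definition}

A formula in grounding $g$ sees only $c_g(\omega)$, so $g$-expressible tasks are $g$-posable. We need just one other obstacle to expressibility.

\begin{lemma}[After Wolper~\cite{Wolper}]\label{lem:count}
Fix a letter $a$ and an infinite word $s$. For every formula $\phi$, the truth value $t_n(\phi)$ of $\phi$ on $a^ns$ is eventually constant in $n$.
\end{lemma}
\begin{proof}
Induct on the formula. Atoms and Boolean connectives are immediate, and $t_{n+1}(\lnext\phi)=t_n(\phi)$. For $\theta=\phi\luntil\psi$, Equation~\eqref{eq:unroll} gives $t_{n+1}(\theta)=B\lor(A\land t_n(\theta))$ for large $n$, where $A$ and $B$ are the eventual values for $\phi$ and $\psi$. The map $t\mapsto B\lor(A\land t)$ is constant or the identity, so $t_n(\theta)$ is eventually constant.
\end{proof}

\begin{lemma}\label{lem:three}
For each grounding $g$, the task $T_g$ of Example~\ref{eg:tasks} is expressible in the other two groundings and not in $g$.
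\end{lemma}
\begin{proof}
Let $\prp{x}_j$ name cell $j$, and let $\prp{u}_{+1}$ name the action $+1$.

Task $T_\gX$ is expressed in $\gH$ by $\prp{beep}$. It is expressed in $\gI$ by $\prp{x}_0\land\lnot\prp{x}_2$, since $\iota_1$ is $\{0\}$ after a beep and is $\{0,2\}$ or $\{1,3\}$ otherwise. It is not even $\gX$-posable.

Task $T_\gI$ is expressed in $\gH$ by $\prp{u}_{+1}$, and in $\gX$ by $\bigvee_{j\in X}(\prp{x}_j\land\lnext\prp{x}_{j+1})$. It is not even $\gI$-posable.

Task $T_\gH$ is expressed in $\gX$ by $\Diamond\Box(\prp{x}_0\lor\prp{x}_2)$, and in $\gI$ by the same formula, by Example~\ref{eg:istates}. Consider the trace that starts in cell $0$, makes $n$ moves $+1$, and then rests, with the sensor always quiet. It lies in $T_\gH$ exactly when $n$ is even. Its image under $c_\gH$ is $a^nbbb\cdots$, where $a=(+1,\quiet)$ and $b=(0,\quiet)$. By Lemma~\ref{lem:count}, $T_\gH$ is not $\gH$-expressible.
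\end{proof}

\begin{remark}\label{rem:errors}
Task $T_\gH$ is $\gH$-posable, because the actions determine the parity of each state. It therefore refutes Lemma~5 of~\cite{SSO}, by which an $\gX$-expressible, $\gH$-posable task would be $\gH$-expressible. It also refutes Corollary~2 there, by which an $\gI$-expressible task would be $\gH$-expressible. The sketch overlooks that a product with $R$ can inherit a counter from $R$ itself.

Task $T_\gI$ refutes Lemma~6 of~\cite{SSO}, by which an $\gX$- and $\gH$-posable task would be $\gI$-posable. That sketch joins the states of one trace to the actions and observations of another with the same I-states. The result need not be a trace: in Example~\ref{eg:tasks}, it would go from cell $0$ to cell $1$ under action $-1$.
\end{remark}

\subsection{Relationships under additional hypotheses}\label{sec:relations}

The reader who wants only Theorem~\ref{thm:main} may proceed to \S\ref{sec:table}. Here we give hypotheses under which Lemma~6 and Corollary~2 of~\cite{SSO} do hold.

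In this subsection we use the letters of a finite alphabet as atoms. This changes nothing, as each letter is described by a conjunction of propositions and their negations, and each proposition by a disjunction of letters. The first lemma holds for every finite system.

\begin{lemma}\label{lem:transfer}
A task that is $\gH$-expressible and $\gI$-posable is $\gI$-expressible.
\end{lemma}
\begin{proof}
Let $\phi$ express $T$ in $\gH$. For each pair $\iota,\iota'\subseteq X$ such that $\iota\cdot a=\iota'$ for some $a$, fix one such letter $\lambda(\iota,\iota')$. Given a trace $\omega$, form the word
\[
w=\lambda(\iota_0,\iota_1)\,\lambda(\iota_1,\iota_2)\cdots.
\]
Starting from $X_0$, this word produces the same nonempty sets $\iota_k$. So arbitrarily long state sequences starting in $X_0$ are compatible with $w$, and by K\H{o}nig's lemma an infinite one is too. This gives a trace $\omega'$ with $c_\gH(\omega')=w$ and $c_\gI(\omega')=c_\gI(\omega)$. By posability, $\omega\in T$ if and only if $w$ satisfies $\phi$.

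Replace each atom $a$ in $\phi$ by $\bigvee_{\lambda(\iota,\iota')=a}(\iota\land\lnext\iota')$. The result holds on $(\iota_0,\iota_1,\dots)$ exactly when $\phi$ holds on $w$. Unroll it, evaluate the outer atoms at the fixed letter $\iota_0=X_0$, and delete each outermost $\lnext$. This yields a formula on $(\iota_1,\iota_2,\dots)$ expressing $T$.
\end{proof}

By an \emph{automaton} we mean a finite set $Q$ on which each letter of a finite alphabet $\Sigma$ acts as a map $q\mapsto q\cdot a$. It is \emph{counter-free} if $q\cdot v^m=q$ implies $q\cdot v=q$, for all states $q$, finite words $v$, and $m\ge1$. The \emph{filter} of $R$ is the automaton over $U\times Y$ whose states are the sets $X_0\cdot v$, including the empty set if it arises.

\begin{definition}[Counter-free and spliceable systems]\label{def:hyp}
A system is \emph{counter-free} if its filter is. It is \emph{spliceable} if, for each state $\iota$ of its filter and all letters $a,b$ with $\iota\cdot a=\iota\cdot b$, we have $F(x,a)=F(x,b)$ for every $x\in\iota$.
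\end{definition}

The second condition makes the splicing argument of~\cite{SSO} valid.

\begin{corollary}\label{cor:splice}
In a spliceable system, every $\gX$- and $\gH$-posable task is $\gI$-posable, and no task has profile $110$.
\end{corollary}
\begin{proof}
Let $T$ be $\gX$- and $\gH$-posable, and let $\omega,\omega'$ have the same I-states. As $x_k\in\iota_{k-1}$, we get $x_{k+1}\in F(x_k,a_k)=F(x_k,a'_k)$. So the states of $\omega$ and the letters of $\omega'$ form a trace $\omega''$, and
\[
\omega\in T\iff\omega''\in T\iff\omega'\in T.
\]
This proves the first assertion. Lemma~\ref{lem:transfer} then gives the second.
\end{proof}

Call a map $\tau:\Sigma^\Nat\to\Gamma^\Nat$ \emph{tame} if, for each formula $\phi$ over $\Gamma$, some formula over $\Sigma$ holds on exactly those $w$ for which $\tau(w)$ satisfies $\phi$. Letter-by-letter relabelings are tame, and so are compositions of tame maps. The \emph{run} of an automaton from $q_0$ on $a_1a_2\cdots$ is the word $(q_0,a_1)(q_1,a_2)\cdots$, where $q_k=q_{k-1}\cdot a_k$.

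\begin{lemma}\label{lem:tame}
For a counter-free automaton $A$ and any state $q_0$, the map sending a word to its run from $q_0$ is tame.
\end{lemma}
\begin{proof}
Call a map on $Q$ \emph{plain} if it is constant or the identity.

\emph{First suppose that all letters act plainly.} Call the letters acting as constants \emph{resets}, let $r$ be their disjunction, and let $q_a$ be the value of a reset $a$. By induction on $\phi$, we build for every $q$ a formula $\phi^q$ saying that the run from $q$ satisfies $\phi$. The atom $(p,a)$ becomes $a$ if $p=q$, and $\bot$ otherwise. Boolean connectives are kept, and
\[
(\lnext\phi)^q=\textstyle\bigvee_{a\in\Sigma}(a\land\lnext\phi^{q\cdot a}).
\]
For $\phi\luntil\psi$, cut the word into blocks just after each reset. The state recorded in the run is constant on each block. Put
\begin{align*}
\alpha^q&=(\phi^q\land\lnot r)\luntil\psi^q,\\
\beta^q&=(\phi^q\land\lnot r)\luntil(\phi^q\land r).
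\end{align*}
At the start of a block with state $q$, $\alpha^q$ says that $\phi\luntil\psi$ is fulfilled inside the block, and $\beta^q$ says that the block is finite with $\phi$ true throughout. For $\theta\in\{\alpha,\beta\}$, let $N\theta=\bigvee_{a\text{ reset}}(a\land\lnext\theta^{q_a})$. This says that a block ends here and the next one satisfies $\theta$. Since $\phi\luntil\psi$ must be fulfilled in the first block or in a later one, we may take
\[
(\phi\luntil\psi)^q=\alpha^q\lor\Bigl(\beta^q\land\bigl((\lnot r\lor N\beta)\luntil N\alpha\bigr)\Bigr).
\]

\emph{In general}, induct on $|Q|$, and then on the number of distinct non-plain maps induced by letters. Let $c$ be such a map, and call the letters inducing it \emph{$c$-letters}. If $c$ were a permutation, a power of it would be the identity, and by counter-freeness so would $c$. Thus $Q'=c(Q)$ is smaller than $Q$.

For $q\in Q$, form $A_q$ from $A$ by making the $c$-letters act as the constant $q$. It has fewer non-plain maps. It is counter-free, since each word acts as a constant or as it does in $A$. Started at $q$, its state before position $k$ is $q\cdot v_k$, where $v_k$ is the longest suffix of $a_1\cdots a_{k-1}$ without $c$-letters. Run the automata $A_q$ one after another, each ignoring the labels already attached. This tamely labels position $k$ with the map $\gamma_k:q\mapsto q\cdot v_k$. A two-state automaton whose letters act plainly adds a bit $e_k$, equal to $1$ exactly when a $c$-letter occurs before position $k$.

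Now let an automaton $A'$ with states $Q'$ read triples $(\gamma,e,a)$, where $\gamma$ ranges over the maps induced by words in $A$. If $a$ is not a $c$-letter, the triple acts as the identity. Otherwise it acts as the constant $c(\gamma(q_0))$ when $e=0$, and as $p\mapsto c(\gamma(p))$ when $e=1$. Each word of triples acts as a constant or as the restriction of a word of $A$. So $A'$ is counter-free, and by induction its run map from any fixed state is tame.

Let $p_k$ be the state of $A'$ before position $k$. By induction over the $c$-letters, whenever $e_k=1$ this is the state of $A$ just after the latest $c$-letter before $k$. Hence $q_{k-1}=\gamma_k(p_k)$ if $e_k=1$, and $q_{k-1}=\gamma_k(q_0)$ if $e_k=0$. A final relabeling produces the run of $A$.
\end{proof}

\begin{corollary}\label{cor:cf}
In a counter-free system, every $\gI$-expressible task is $\gH$-expressible. Thus no task has profile $001$ or $101$.
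\end{corollary}
\begin{proof}
The word $c_\gI(\omega)$ is obtained from the run of the filter from $X_0$ on $c_\gH(\omega)$ by the relabeling $(\iota,a)\mapsto\iota\cdot a$. Apply Lemma~\ref{lem:tame}.
\end{proof}

The next example, patterned on Examples~10--12 of~\cite{SSO}, shows that the two hypotheses exclude no other nonzero profile.

\begin{example}[A stationary robot]\label{eg:still}
Allow the ring robot only the action $0$. Its filter has states $\{0,2\}$ and $\{0\}$. A quiet step acts as the identity and a beep as a constant, so the system is counter-free. The two letters agree only at $\{0\}$, so it is spliceable.

The task $\Omega_R$ has profile $111$. The task `$y_1=\beep$' has profile $011$, as before. The task `$x_1=0$' has profile $100$, because the always-quiet traces in cells $0$ and $2$ agree under $c_\gH$ and $c_\gI$. The task `$y_2=\beep$' has profile $010$, because after a first beep the second observation affects neither states nor I-states.
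\end{example}

Neither hypothesis suffices on its own to exclude all three profiles.

\begin{example}[A sensorless switch]\label{eg:switch}
Let $X=U=\mathbb{Z}/2\mathbb{Z}$ and $f(x,u)=\{x+u\}$, with a single observation. If $X_0=\{0\}$, then $\iota_k=\{x_{k+1}\}$ and the system is spliceable. Yet $\Diamond\Box\prp{x}_0$ defines a task with profile $101$, by the argument given for $T_\gH$. If $X_0=X$, the filter has one state and is counter-free. Yet `$u_1=1$', which is the same task as `$x_1\ne x_2$', has profile $110$.
\end{example}

\section{Punchline: Every combination occurs}\label{sec:table}

In our terms, Claims~1--7 of~\cite{SSO} assert, one for each nonzero profile, that some task on some finite system has that profile.

\begin{theorem}\label{thm:main}
Each of the eight profiles is the profile of a task for the four-state ring robot. In particular, Claims~1--7 are all true.
\end{theorem}
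\begin{proof}
Let $J$ be the set of groundings that are to fail, and let $T$ be the symmetric difference of the tasks $T_g$ with $g\in J$. Tasks form an abelian group under $\sd$. For each $g$, the $g$-expressible tasks form a subgroup, since formulae are closed under Boolean operations. By Lemma~\ref{lem:three}, this subgroup omits $T_g$ and contains the other two tasks. It therefore contains $T$ if and only if $g\notin J$.
\end{proof}

For profile $111$ the proof returns the empty task. A less trivial witness is `$u_1=0$', which is the same as `$x_1=x_2$' and as `$\iota_1$ contains an even cell'.

\begin{theorem}\label{thm:repair}
Among finite systems that are both counter-free and spliceable, the nonzero profiles that occur are exactly $010$, $011$, $100$, and $111$. This fails if either hypothesis is removed.
\end{theorem}
\begin{proof}
Example~\ref{eg:still} realizes these four profiles, and Corollaries~\ref{cor:splice} and~\ref{cor:cf} exclude the other three. The last assertion is Example~\ref{eg:switch}.
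\end{proof}

The table below records whether each claim holds. Its last column refers to the systems of Theorem~\ref{thm:repair}.

\begin{center}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccclc}
\textbf{Profile} & \textbf{Reported} & \textbf{All finite} & \textbf{Witness} & \textbf{Under both}\\
$\gX\,\gH\,\gI$ & \textbf{in \cite{SSO}} & \textbf{systems} & & \textbf{hypotheses}\\ \hline
0 0 1 & \textsc{No}  & \textsc{Yes} & $T_\gX\sd T_\gH$ & \textsc{No}\\
0 1 0 & \textsc{Yes} & \textsc{Yes} & $T_\gX\sd T_\gI$ & \textsc{Yes}\\
0 1 1 & \textsc{Yes} & \textsc{Yes} & $T_\gX$          & \textsc{Yes}\\
1 0 0 & \textsc{Yes} & \textsc{Yes} & $T_\gH\sd T_\gI$ & \textsc{Yes}\\
1 0 1 & \textsc{No}  & \textsc{Yes} & $T_\gH$          & \textsc{No}\\
1 1 0 & \textsc{No}  & \textsc{Yes} & $T_\gI$          & \textsc{No}\\
1 1 1 & \textsc{Yes} & \textsc{Yes} & $\varnothing$    & \textsc{Yes}\\ \hline
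\end{tabular}
\end{center}

\begin{remark}
Reading `posable' for `expressible' does not restore the reported table. Rows $001$ and $101$ do become impossible, because $c_\gH(\omega)$ determines $c_\gI(\omega)$, as Lemma~4 of~\cite{SSO} correctly observes. But the other five rows occur, by Example~\ref{eg:still} and, for row $110$, by $T_\gI$.
\end{remark}

\section{Conclusion and Outlook}\label{sec:conc}

Over finite robot transition systems in general, knowing whether a task is expressible in two of the three groundings tells us nothing about the third. States can omit what was sensed, and I-states can omit what was done. Actions and observations determine the I-states, but sometimes only through counting that \LTL cannot perform.

The hypotheses of Definition~\ref{def:hyp} rule out profiles $001$, $101$, and $110$, though an individual system may avoid these profiles without satisfying them. For instance, the switch with $X_0=\{0\}$ and only the action $1$ is not counter-free, yet it has a single trace, so all its tasks have profile $111$. We leave open an exact description of the systems that avoid each profile.

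\end{document}
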